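# UNIT STEPS IN INEXACT INTERIOR POINT METHODS FOR DEGENERATE CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morini and Simoncini proved that a primal-dual interior point method with inexactly solved augmented systems eventually accepts unit steps, provided that the quadratic program has a unique and strictly complementary solution. We replace both hypotheses by the existence of a strictly feasible primal-dual point, keeping the same directions, stopping criteria and tests for the unit step. We give explicit inequalities on the parameters of the method, in which the problem appears only through the fraction of indices that violate strict complementarity. Suppose that they hold and that the forcing term is a small enough fixed multiple of the centering parameter. Then every step that follows a well-centered iterate with small gap is a unit step. If rejections are followed by a simple damping rule, no initial centering is needed and at most one unit step is rejected in the late stage. For a constant centering parameter the inequalities are also necessary, apart from the cases of equality.

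**Key words.** primal-dual interior point methods, inexact steps, degeneracy, strict complementarity, convex quadratic programming.

## 1. Introduction

Inexact Interior Point (IP) methods solve the Newton equations only up to a residual, typically of size $\eta\mu$, where $\mu$ is the complementarity gap and $\eta$ is the forcing term [2, 6]. It is natural to ask whether such steps can eventually be taken in full.

Morini and Simoncini [11, Theorems 6.3 and 6.4] answered this question for convex quadratic programs with a unique, strictly complementary solution. Let $\sigma$ be the centering parameter, $\gamma$ the parameter of the wide neighborhood, and $\rho$ the required reduction of $\mu$. They showed that the unit step is accepted near the solution if $\sigma$ is large compared with $\eta+\mu$ and $\sigma<2\rho/(3-\gamma)$. Their proof inverts the basic block of the KKT matrix, so it excludes even linear programs with more than one solution.

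The other results known to us address different situations. The local theory of inexact methods in [1] assumes a regular solution. S. Wright's roundoff analysis [16] allows multiple multipliers, but needs strict complementarity and a locally unique primal solution. Gondzio's inexact short-step method [6] takes unit steps without such assumptions, but with $\sigma=1-O(n^{-1/2})$. Largest-step methods [7] adapt $\sigma$ so that an exact step stays in a narrow neighborhood. Without strict complementarity, standard Newton steps converge at best linearly [10, 17], and faster methods use other directions [9, 14].

We determine when standard inexact steps can be taken in full on degenerate problems. We assume strict feasibility, and exclude the trivial case in which the origin solves the KKT conditions. Let $\phi$ be the fraction of indices at which no solution is strictly complementary. For $\phi>0$, let $\lambda\in(1/4,1)$ solve

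$$\phi\,\frac{\sigma}{2\sqrt\lambda-1}+(1-\phi)\,\frac{\sigma}{\lambda}=1. \tag{1.1}$$

For constant $\sigma$ our conditions are

$$\gamma\lambda<\sigma,\qquad \gamma\sigma<2\sqrt\lambda-1,\qquad \lambda<\rho . \tag{1.2}$$

For $\phi=0$ they are replaced by $\sigma<\rho$. We prove the following.

- If the conditions hold and $\eta/\sigma$ is small, all steps after a well-centered late iterate are unit steps (Theorem 5.1). For the scaled stopping criterion, the bound on $\eta/\sigma$ depends only on $\sigma,\gamma,\rho,\phi$. The centering hypothesis is void for the problems treated in [11].
- With a damping rule after each rejection, the centering hypothesis can be dropped, and at most one unit step is rejected in the late stage (Theorem 5.2).
- If one of the inequalities is strictly reversed, even exact unit steps cannot be accepted indefinitely, from any starting point (Theorem 6.1).
- Values of $\gamma$ and $\rho$ that work for all problems exist exactly when $\sigma>1/4$ (Corollary 6.2).

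On degenerate problems the unit step can be rejected at iterates arbitrarily close to the solution set (Remark 2), so our statements concern sequences of steps. We do not prove that unit steps are eventually reached if a rejection is followed by the longest step within the neighborhood.

Several tools are borrowed. The sizes of the variables, and the fact that the pure Newton step halves those that are not strictly complementary, are classical [9, 10, 13, 17]. The link between the motion along the optimal face and Newton's method for its analytic center comes from [3, 4, 8]. Our update of the Newton decrement follows an argument of Roos and Vial [12].

Section 2 describes the problem and the method. Section 3 analyzes one inexact step, and Section 4 follows the complementarity products from step to step. Section 5 contains the acceptance theorems, and Section 6 shows that their conditions are sharp.

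**Notation.** Products, quotients and square roots of vectors are componentwise. The vector of ones is $e$, $V=\mathrm{diag}(v)$, $W=\mathrm{diag}(w)$, and $\|\cdot\|$ is the Euclidean norm. An index set used as a subscript selects a subvector. The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem and on the fixed parameters, but not on the iterate or the residual.

## 2. Preliminaries

We consider

$$\min\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx-d=z,\quad x\ge0,\quad z\ge0,$$

where $H\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $J\in\mathbb R^{m\times n}$ has any rank. Let $y,s$ be the dual variables, and put $\nu=n+m$, $v=(x,y)$, $w=(s,z)$, $u=(v,w)$, and

$$M=\begin{bmatrix}H&-J^T\\ J&0\end{bmatrix},\quad q=\begin{bmatrix}c\\-d\end{bmatrix},\quad \xi=\xi(u)=Mv+q-w,\quad p=vw,\quad \mu=\frac{e^Tp}{\nu}.$$

The primal-dual solution set is $\mathcal S=\{u\ge0:\ \xi=0,\ p=0\}$. Since $M+M^T$ is positive semidefinite, any two points $u,u'$ satisfy

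$$v^Tw'+w^Tv'\le v^Tw+v'^Tw'+\|v-v'\|\,\|\xi(u)-\xi(u')\|. \tag{2.1}$$

**ASSUMPTION 2.1.** *There is $u^\circ>0$ with $\xi(u^\circ)=0$, and $q\ne0$.*

A feasible monotone linear complementarity problem has a solution [5, Theorem 3.1.2], so $\mathcal S\neq\emptyset$. By (2.1) with $u'=u^\circ$, $\mathcal S$ is compact. We set $R=1+\max\{\|v\|_\infty:u\in\mathcal S\}$.

As in [11, 15], for fixed $\gamma\in(0,1)$ and $\tau>0$ the iterates lie in

$$\mathcal N=\{u>0:\ \gamma\mu\le p_i\le\mu/\gamma\ \ \forall i,\quad \|\xi\|\le\tau\mu\}.$$

Given $\sigma\in[\sigma_{\min},\sigma_{\max}]\subset(0,1)$ and $t=\sigma\mu$, the augmented system is solved with a residual $r$:

$$(M+V^{-1}W)\Delta v=-\xi-w+tV^{-1}e+r .$$

The step $\Delta=(\Delta v,\Delta w)$ is completed in one of the two ways studied in [11].

I) *Block-wise recovery, scaled criterion* (SRE): $\Delta w=M\Delta v+\xi$ and $\|Vr\|\le\eta\mu$.

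II) *Element-wise recovery, nonscaled criterion* (NOSRE): $\Delta w=V^{-1}(te-p-W\Delta v)$ and $\|r\|\le\eta\mu$.

In both cases

$$M\Delta v-\Delta w=-\xi+f,\qquad W\Delta v+V\Delta w=te-p+g, \tag{2.2}$$

with $(f,g)=(0,Vr)$ for SRE and $(f,g)=(r,0)$ for NOSRE. Put $\hat\eta=\eta$ for SRE and $\hat\eta=\eta\max\{R,1/\tau\}$ for NOSRE. Then

$$\|g\|+R\|f\|\le\hat\eta\mu,\qquad \|f\|\le\tau\hat\eta\mu . \tag{2.3}$$

We always suppose $\hat\eta\le1$. A superscript $+$ refers to the point $u^+=u+\Delta$, so that $\xi^+=f$. For fixed $\rho\in(0,1)$, the unit step is *accepted* if

$$u^+\in\mathcal N\quad\text{and}\quad\mu^+\le\rho\mu .$$

These are the tests of [11] at steplength one. An accepted block-wise unit step produces a strictly feasible point, so strict feasibility cannot be omitted from Assumption 2.1.

Define

$$B=\{i: v_i>0\text{ for some }u\in\mathcal S\},\qquad N=\{i: w_i>0\text{ for some }u\in\mathcal S\}.$$

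Let $E=B\cup N$, let $T$ be the complement of $E$, and let $\phi=|T|/\nu$. By (2.1), any two solutions satisfy $v^Tw'=0$. Hence $B\cap N=\emptyset$, $\mathcal S$ is convex, and there is $u^*\in\mathcal S$ with $v^*_B>0$ and $w^*_N>0$. Since $q\neq0$, we have $\phi<1$.

For $h=(h^v,h^w)\in\mathbb R^{2\nu}$ we define its *large* and *small* parts, both indexed by $E$:

$$(\overline h_i,\underline h_i)=(h^v_i,h^w_i)\ \text{ for } i\in B,\qquad (\overline h_i,\underline h_i)=(h^w_i,h^v_i)\ \text{ for } i\in N.$$

We also set

$$h_T=(h^v_T,h^w_T),\qquad \Lambda h=(Mh^v-h^w,\ \underline h),\qquad \mathcal K=\{h:\ \Lambda h=0,\ h_T=0\}.$$

Note that $\Lambda(u-u^*)=(\xi,\underline u)$ and that $\mathcal K$ is the span of $\mathcal S-u^*$. Finally,

$$D=\{i\in E:\ \overline h_i\ne0\text{ for some }h\in\mathcal K\}$$

is the set of indices whose optimal values are not unique.

**LEMMA 2.1.** *Let Assumption 2.1 hold, and let $u\in\mathcal N$ with $\mu$ small enough. Then $\|v\|_\infty\le R$ and*

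$$\overline u_i=\Theta(1),\quad \underline u_i=\Theta(\mu)\quad(i\in E),\qquad v_i,\,w_i=\Theta(\sqrt\mu)\quad(i\in T).$$

*Proof.* Inequality (2.1) with $u'=u^\circ$ bounds $u$ for small $\mu$. Cluster points as $\mu\to0$ lie in $\mathcal S$, which gives $\|v\|_\infty\le R$. With $u'=u^*$, (2.1) gives $\underline u=O(\mu)$. The claims on $E$ follow from $p_i=\Theta(\mu)$.

Next we show that every $h$ with $h_T\ge0$ satisfies

$$\|h_T\|\le C\Big(\|\Lambda h\|+\sum_{i\in T}\sqrt{h_i^vh_i^w}\Big) \tag{2.4}$$

for some constant $C$. Both sides are positively homogeneous and invariant under translations by $\mathcal K$. It is therefore enough to show that the bracket has no zero on the compact set $\{h\in\mathcal K^\perp:\|h\|=1,\ h_T\ge0\}$. At such a zero, $u^*+\alpha h$ would be a solution for small $\alpha>0$. The definition of $T$ would give $h_T=0$, hence $h\in\mathcal K$, a contradiction.

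Taking $h=u-u^*$ in (2.4) gives $u_T=O(\sqrt\mu)$. The lower bounds follow from $p_i\ge\gamma\mu$. □

## 3. Structure of the inexact step

Throughout this section Assumption 2.1 holds, $u\in\mathcal N$, $\mu$ is small enough for Lemma 2.1, and $\Delta$ satisfies (2.2)–(2.3). We begin with a standard estimate.

**LEMMA 3.1.** *Let $\Omega=5\sqrt\nu+2R\tau$. Then $\Delta v/v=O(1)$, $\Delta w/w=O(1)$, and $\|\Delta v\,\Delta w\|\le\Omega^2\mu/(2\gamma)$.*

*Proof.* Let $Q^2=\|\sqrt p\,\Delta v/v\|^2+\|\sqrt p\,\Delta w/w\|^2$. The second equation in (2.2) gives

$$Q^2+2\Delta v^T\Delta w=\|(te+g-p)/\sqrt p\|^2\le9\nu\mu/\gamma .$$

The first gives

$$\Delta v^T\Delta w\ge\Delta v^T(\xi-f)\ge-Q(R\tau+1)\sqrt{\mu/\gamma}.$$

Hence $Q\le(3\sqrt\nu+2R\tau+2)\sqrt{\mu/\gamma}\le\Omega\sqrt{\mu/\gamma}$. The claims follow from $p_i\ge\gamma\mu$ and $\|\Delta v\,\Delta w\|\le Q^2/2$. □

Lemmas 2.1 and 3.1 imply

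$$\Lambda(u-u^*),\ \Lambda\Delta=O(\mu),\qquad u_T,\ \Delta_T=O(\sqrt\mu). \tag{3.1}$$

On $D\cup T$ the second-order term $\Delta v\,\Delta w$ can be of order $\mu$, so it cannot be neglected as it is in the nondegenerate case. The next two propositions describe its effect.

**PROPOSITION 3.2.** *There is a vector $\omega$, indexed by $T$, such that*

$$4p_i^+=\frac{(p_i+t+g_i)^2}{p_i}-\omega_i^2\qquad(i\in T) \tag{3.2}$$

*and, uniformly for $\theta\in[0,1/\gamma]$,*

$$\|\omega\|^2\le\sum_{i\in T}\frac{(t+g_i-\theta p_i)^2}{p_i}+O(\mu^{3/2}). \tag{3.3}$$

*Proof.* By (2.2),

$$w_iv_i^++v_iw_i^+=p_i+t+g_i. \tag{3.4}$$

This gives (3.2) with $\omega_i=(w_iv_i^+-v_iw_i^+)/\sqrt{p_i}$.

Let $h=(u^+-u^*)-\frac{1+\theta}{2}(u-u^*)$. For $i\in T$,

$$w_ih_i^v+v_ih_i^w=t+g_i-\theta p_i,\qquad w_ih_i^v-v_ih_i^w=\sqrt{p_i}\,\omega_i ,$$

so $4h_i^vh_i^w=(t+g_i-\theta p_i)^2/p_i-\omega_i^2$.

Let $\tilde h$ be the orthogonal projection of $h$ onto $\ker\Lambda$. By (3.1), $h-\tilde h=O(\mu)$ and $h_T=O(\sqrt\mu)$. Since $\Lambda\tilde h=0$,

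$$\sum_{i\in T}\tilde h_i^v\tilde h_i^w=(\tilde h^v)^TM\tilde h^v\ge0 .$$

Thus $\sum_{i\in T}h_i^vh_i^w\ge-O(\mu^{3/2})$, which is (3.3). □

For any $u>0$, let $P=P(u)$ be the orthogonal projector onto the subspace $\{\overline h/\overline u:\ h\in\mathcal K\}$. Its rows and columns outside $D$ vanish. The number $\Gamma(u)=\|Pe\|$ is the Newton decrement of the barrier $-\sum_{i\in E}\log\overline u_i$ along $\mathcal K$.

**PROPOSITION 3.3.** *Let $\beta=\overline\Delta/\overline u$. Then*

$$\overline u^+=\overline u\,(e+\beta),\qquad \overline u\,\underline u^+=te+g_E-p_E\beta, \tag{3.5}$$

$$\|\beta-P\beta\|=O(\sqrt\mu), \tag{3.6}$$

$$\|Pp_E\|\le\|(V\xi)_D\|,\qquad \|P(te-p_E\beta)\|\le\|g\|+R\|f\|. \tag{3.7}$$

*Proof.* The identities (3.5) follow from the definition of $\beta$ and from (2.2). By (3.1), $\Delta$ lies within $O(\sqrt\mu)$ of $\mathcal K$. Since $\overline u_i=\Theta(1)$, this gives (3.6).

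Let $h\in\mathcal K$. Then $h^v$ is supported in $B$ and $h^w=Mh^v$ in $N$, so $(h^v)^TMh^v=0$. Hence $(M+M^T)h^v=0$, that is, $M^Th^v=-h^w$. For any point $u'$ it follows that

$$(h^v)^T\xi(u')=-(h^w)^T(v'-v^*)-(h^v)^T(w'-w^*)=-(\overline h/\overline u)^T(\overline u\,\underline u').$$

The left-hand side is at most $\|\overline h/\overline u\|\,\|(V\xi(u'))_D\|$ in absolute value. Therefore

$$\|P(\overline u\,\underline u')\|\le\|(V\xi(u'))_D\|.$$

The choices $u'=u$ and $u'=u^+$, together with (3.5), give (3.7). □

## 4. Propagation of the complementarity products

When $T\ne\emptyset$, unit steps do not keep the products equal. We show that they keep them close to two levels, one on $T$ and one on $E$.

Fix $\varepsilon\in(0,1/40]$. We call $u>0$ *balanced with levels* $a\ge b>0$ if

$$\Gamma(u)\le\varepsilon,\qquad \|\sqrt{p_T/a}-e\|\le\varepsilon,\qquad |p_i/b-1|\le4\varepsilon\quad(i\in D).$$

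**PROPOSITION 4.1.** *Let Assumption 2.1 hold and let $\theta_0>0$. There is $\mu_*>0$ with the following property. Let $u\in\mathcal N$ be balanced with levels $a\ge b$, and suppose that*

$$\mu\le\mu_*,\qquad \theta_0\max\{a,\mu\}\le t\le b,\qquad \|g\|+R\|f\|\le\varepsilon t/4 .$$

*Then $u^+$ is positive and balanced with levels*

$$a^+=\frac{(a+t)^2}{4a},\qquad b^+=t. \tag{4.1}$$

*Moreover, $|p_i^+/a^+-1|\le4\varepsilon$ on $T$ and $|p_i^+/b^+-1|\le4\varepsilon$ on all of $E$.*

*Proof.* Clearly $a^+\ge b^+$. We treat the two index sets separately.

*The set $E$.* Let $\theta=t/b\in[\theta_0,1]$. For small $\mu_*$, (3.6) gives $\|\beta-P\beta\|\le\theta\varepsilon/100$. Since $P$ involves only components in $D$,

$$\|P((p_E/b-e)\beta)\|\le4\varepsilon\|\beta\|\le0.1\|\beta\|.$$

Dividing the second inequality in (3.7) by $b$, we obtain $\|\beta-\theta Pe\|\le0.26\,\theta\varepsilon+0.1\|\beta\|$. As $\|Pe\|\le\varepsilon$, it follows that

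$$\|\beta\|\le1.4\,\theta\varepsilon,\qquad\|\beta-\theta Pe\|\le0.4\,\theta\varepsilon. \tag{4.2}$$

For $i\in D$ this gives $|p_i\beta_i/t|\le1.54\,\varepsilon$. For $i\in E\setminus D$ the same bound holds for small $\mu_*$, because $\beta_i=O(\sqrt\mu)$ and $p_i/t\le1/(\gamma\theta_0)$. By (3.5),

$$p_i^+/t=(1+\beta_i)\big(1+(g_i-p_i\beta_i)/t\big).$$

Both factors are positive, so $\overline u^+>0$ and $\underline u^+>0$. Furthermore,

$$|p_i^+/t-1|\le(1+1.4\varepsilon)(1+1.79\varepsilon)-1\le4\varepsilon .$$

The range of $P(u^+)$ is obtained from that of $P$ by dividing by $e+\beta$. It is therefore orthogonal to $(e+\beta)(e-Pe)$. Using (4.2),

$$\Gamma(u^+)\le\|e-(e+\beta)(e-Pe)\|=\|Pe-\beta+\beta\,(Pe)\|\le(1-\theta)\varepsilon+0.4\,\theta\varepsilon+1.4\,\theta\varepsilon^2\le\varepsilon .$$

*The set $T$.* Now let $\theta=t/a\in[\theta_0,1]$, $\pi=\sqrt{p_T/a}$ and $\hat g=g_T/t$. Then $\|\pi-e\|\le\varepsilon$, $\|\hat g\|\le\varepsilon/4$ and $|1/\pi_i-1|\le1/39$. Equation (3.2) becomes $p_T^+/a^+=\hat\pi^2-\hat\omega^2$, where

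$$\hat\pi=\frac{\pi+\theta(e+\hat g)/\pi}{1+\theta},\qquad\hat\omega=\frac{\omega}{(1+\theta)\sqrt a}.$$

From the identity $(1+\theta)(\hat\pi_i-1)=(\pi_i-1)(1-\theta/\pi_i)+\theta\hat g_i/\pi_i$ we get

$$\|\hat\pi-e\|\le\Big(1-\theta+\frac{\theta}{39}+\frac{10\,\theta}{39}\Big)\varepsilon\le\Big(1-\frac\theta2\Big)\varepsilon. \tag{4.3}$$

We also have $\|(e+\hat g-\pi^2)/\pi\|\le89\varepsilon/39$ and $(1+\theta)^2\ge4\theta$. Since $a\ge\theta_0\mu$, (3.3) gives, for small $\mu_*$,

$$\|\hat\omega\|^2\le\frac{\theta^2}{(1+\theta)^2}\Big(\frac{89\,\varepsilon}{39}\Big)^2+O(\sqrt\mu)\le2\theta\varepsilon^2 .$$

Thus $p_T^+>0$. The right-hand side of (3.4) is positive too, so $v_T^+>0$ and $w_T^+>0$. Finally,

$$\|\sqrt{p_T^+/a^+}-\hat\pi\|\le\sum_{i\in T}\frac{\hat\omega_i^2}{\hat\pi_i}\le\frac{80}{39}\,\theta\varepsilon^2\le\frac{\theta\varepsilon}2 .$$

With (4.3) this gives $\|\sqrt{p_T^+/a^+}-e\|\le\varepsilon$, and hence $|p_i^+/a^+-1|\le4\varepsilon$ on $T$. □

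It remains to study the scalar recursion (4.1). Let $0<\phi<1$ and $0<\sigma<1$. On $(1/4,1]$ the left-hand side of (1.1) decreases strictly from $+\infty$ to $\sigma$. Hence (1.1) has a unique root $\lambda_\sigma\in(1/4,1)$, which is continuous in $\sigma$. Put

$$a_\sigma=\frac{\sigma}{2\sqrt{\lambda_\sigma}-1},\qquad b_\sigma=\frac{\sigma}{\lambda_\sigma},\qquad\kappa_\sigma=\frac{a_\sigma}{b_\sigma}.$$

For $\phi=0$ put $\lambda_\sigma=\sigma$ and $a_\sigma=b_\sigma=\kappa_\sigma=1$. For $\kappa>0$ define

$$\ell(\kappa)=1-\phi+\phi\kappa,\qquad \Psi_\sigma(\kappa)=\frac{(1+\theta)^2}{4\theta}\quad\text{with}\quad\theta=\frac{\sigma\ell(\kappa)}{\kappa}. \tag{4.4}$$

Then $\Psi_\sigma\ge1$. If $t=\sigma(\phi a+(1-\phi)b)$, the recursion (4.1) gives $a^+/b^+=\Psi_\sigma(a/b)$.

**LEMMA 4.2.** *Let $0<\phi<1$ and $0<\sigma<1$.*

i) *We have $b_\sigma=1/\ell(\kappa_\sigma)\le1\le\kappa_\sigma/\ell(\kappa_\sigma)=a_\sigma$ and $\sigma\le\lambda_\sigma\le(1+\sigma)^2/4$.*

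ii) *For $\kappa\ge1$, $\Psi_\sigma(\kappa)$ increases with $\kappa$ and decreases with $\sigma$.*

iii) *We have $\Psi_\sigma(\kappa_\sigma)=\kappa_\sigma$, and $\Psi_\sigma(\kappa)>\kappa$ for $1\le\kappa<\kappa_\sigma$.*

*Proof.* Equation (1.1) says that $\phi a_\sigma+(1-\phi)b_\sigma=1$. Also $b_\sigma\le a_\sigma$, because $2\sqrt\lambda-1\le\lambda$. These two facts give i).

For $\kappa\ge1$, the number $\theta$ in (4.4) lies in $(0,1)$, decreases with $\kappa$ and increases with $\sigma$. Since $(1+\theta)^2/(4\theta)$ decreases on $(0,1)$, ii) follows.

At $\kappa=\kappa_\sigma$ we have $\theta=2\sqrt{\lambda_\sigma}-1$, so $\Psi_\sigma(\kappa_\sigma)=\kappa_\sigma$. The ratio $\Psi_\sigma(\kappa)/\kappa=(1+\theta)^2/(4\sigma\ell(\kappa))$ decreases strictly with $\kappa$, which proves iii). □

## 5. Acceptance of unit steps

For $0<\sigma_1\le\sigma_2<1$, we call $(\sigma_1,\sigma_2,\gamma,\rho)$ *admissible* if

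$$\gamma<b_{\sigma_1},\quad \gamma a_{\sigma_1}<1,\quad \sigma_2<b_{\sigma_1},\quad \phi\,\frac{(a_{\sigma_1}+\sigma_2)^2}{4a_{\sigma_1}}+(1-\phi)\sigma_2<\rho . \tag{5.1}$$

If $\sigma_1=\sigma_2=\sigma$, the third inequality always holds and the last left-hand side equals $\lambda_\sigma$. In that case (5.1) is (1.2) when $\phi>0$, and it is $\sigma<\rho$ when $\phi=0$.

Set

$$\sigma_-=(1-4\varepsilon)\sigma_{\min},\qquad\sigma_+=(1+4\varepsilon)\sigma_{\max},\qquad\chi=\frac{1+4\varepsilon}{1-4\varepsilon}.$$

**ASSUMPTION 5.1.** *The number $\varepsilon\in(0,1/40]$ is such that $(\sigma_-,\sigma_+,\chi\gamma,\rho/\chi)$ is admissible, and $\hat\eta\le\varepsilon\sigma_{\min}/4$.*

By continuity, such an $\varepsilon$ exists whenever $(\sigma_{\min},\sigma_{\max},\gamma,\rho)$ is admissible. It depends only on these four numbers and on $\phi$. The forcing term is not required to tend to zero.

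**THEOREM 5.1.** *Let Assumptions 2.1 and 5.1 hold. There is $\mu_*>0$ with the following property. Let an iterate $u\in\mathcal N$ satisfy $\mu\le\mu_*$ and*

$$\|(p-\mu e)_{D\cup T}\|+\|(V\xi)_D\|\le\varepsilon\mu . \tag{5.2}$$

*Then the unit step is accepted at $u$ and at every subsequent iterate. This holds for all choices of $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and all residuals allowed by the chosen criterion,* SRE *or* NOSRE.

*Proof.* Take $\mu_*$ from Proposition 4.1 with $\theta_0=\gamma\sigma_-$, small enough for Lemma 2.1 as well. We show by induction that each iterate lies in $\mathcal N$, has $\mu\le\mu_*$, and is balanced with levels $a,b$ such that

$$1\le a/b\le\kappa_{\sigma_-},\qquad|\mu/\tilde\mu-1|\le4\varepsilon,\qquad\text{where }\ \tilde\mu=\phi a+(1-\phi)b. \tag{5.3}$$

If $\phi=0$, the level $a$ plays no role, and we reset it to $b$ after each step.

At the first iterate take $a=b=\mu$. By (3.7) and (5.2),

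$$\mu\Gamma(u)\le\|P(p_E-\mu e)\|+\|Pp_E\|\le\varepsilon\mu .$$

The other requirements follow from (5.2) and from $|\sqrt{p_i/\mu}-1|\le|p_i/\mu-1|$.

Suppose that the claim holds at $u$. By (5.3) and Lemma 4.2 i),

$$b_{\sigma_-}\le b/\tilde\mu\le1\le a/\tilde\mu\le a_{\sigma_-}. \tag{5.4}$$

Write $t=\tilde\sigma\tilde\mu$, so that $\tilde\sigma\in[\sigma_-,\sigma_+]$. Admissibility gives $\sigma_+<b_{\sigma_-}$ and $\gamma a_{\sigma_-}<1$. Hence $\theta_0\max\{a,\mu\}\le t\le b$. By (2.3), $\|g\|+R\|f\|\le\varepsilon t/4$, so Proposition 4.1 applies.

It follows that $u^+$ is positive and balanced, and that each $p_i^+$ is within a relative error $4\varepsilon$ of its level. Averaging gives $|\mu^+/\tilde\mu^+-1|\le4\varepsilon$. For $\phi>0$, Lemma 4.2 gives

$$1\le a^+/b^+=\Psi_{\tilde\sigma}(a/b)\le\Psi_{\sigma_-}(\kappa_{\sigma_-})=\kappa_{\sigma_-}.$$

Thus (5.3) and (5.4) hold at $u^+$.

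We now check the acceptance tests. By (5.4) at $u^+$ and admissibility,

$$\gamma<b_{\sigma_-}/\chi\le p_i^+/\mu^+\le\chi\,a_{\sigma_-}<1/\gamma\qquad\forall i .$$

Since $\mu^+\ge(1-4\varepsilon)t$, (2.3) gives $\|\xi^+\|=\|f\|\le\tau\varepsilon t/4\le\tau\mu^+$. Hence $u^+\in\mathcal N$. Finally, with $\tilde a=a/\tilde\mu\in[1,a_{\sigma_-}]$,

$$\frac{\mu^+}{\mu}\le\chi\,\frac{\tilde\mu^+}{\tilde\mu}=\chi\Big(\phi\,\frac{(\tilde a+\tilde\sigma)^2}{4\tilde a}+(1-\phi)\tilde\sigma\Big).$$

The bracket is nondecreasing in $\tilde\sigma$ and in $\tilde a\ge\tilde\sigma$. By the last admissibility condition it is smaller than $\rho/\chi$. The step is therefore accepted and $\mu^+\le\mu_*$, which completes the induction. □

**Remark 1.** Under the hypotheses of [11] we have $T=\emptyset$. We also have $D=\emptyset$, because $\mathcal K$ lies in the kernel of the unreduced Newton matrix at $u^*$. Then (5.2) is void, and admissibility means $\sigma_{\max}<\rho$. If $\sigma_{\max}<2\rho/(3-\gamma)$, one may take $\varepsilon=(1-\gamma)/40$. Thus Theorem 5.1 gives the conclusions of [11, Theorems 6.3 and 6.4] for $\sigma_{\min}\ge160\,\hat\eta/(1-\gamma)$ and small $\mu$. In this special case the explicit bounds on $\eta$ and $\mu$ in [11] are better than ours, which we have not optimized.

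**Remark 2.** Condition (5.2) cannot simply be omitted. Take $n=m=1$, $H=0$, $c=0$ and $J=d=-1$, so that $\xi=0$ means $s=y$ and $z=1-x$. If $\tau\ge5/\gamma$, the point

$$x=\gamma/5,\qquad z=1-x,\qquad s=\mu/x,\qquad y=\mu/z$$

lies in $\mathcal N$ for every $\mu>0$. Suppose that the exact unit step gives a positive point. Then (3.4) yields $x^+<2x$, and $\xi^+=0$ yields $\mu^+=s^+/2$. Hence $x^+s^+/\mu^+=2x^+<\gamma$. The unit step is thus rejected for every $\mu$ and $\sigma$.

We now show that (5.2) can be reached using the same inexact directions. The following rule does not use the sets $B,N,T,D$.

**Steplength rule.** *Take unit steps as long as they are accepted. After a rejection, take one or more damped steps $u+\alpha\Delta$ with*

$$\alpha=\min\Big\{\frac12,\ \frac{\varepsilon t}{8\|\Delta v\,\Delta w\|}\Big\},$$

*until $\|p-\mu e\|+\|V\xi\|\le\varepsilon\mu$. Then return to unit steps.*

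**THEOREM 5.2.** *Let Assumptions 2.1 and 5.1 hold, and let $\{u^k\}$ be generated by this rule from any $u^0\in\mathcal N$. Then $u^k\in\mathcal N$ for all $k$, and $\mu_k$ decreases. Moreover:*

i) *Once $\mu_k\le\mu_*$, at most one further unit step is rejected, and the number of further damped steps is at most*

$$\Big\lceil\frac{8\,\Omega^2}{\varepsilon\gamma\sigma_{\min}^2}\,\log\frac{2\Omega}{\varepsilon\gamma}\Big\rceil .$$

ii) *If $\{u^k\}$ is bounded, then $\mu_k\to0$ and all but finitely many steps are unit steps. With* SRE *the sequence is always bounded.*

*Proof.* A damped step gives

$$p(\alpha)=(1-\alpha)p+\alpha p',\qquad\xi(\alpha)=(1-\alpha)\xi+\alpha f,\qquad\mu(\alpha)=(1-\alpha)\mu+\alpha\mu',$$

where $p'=te+g+\alpha\Delta v\,\Delta w$ and $\mu'=e^Tp'/\nu$. By (2.3) and the choice of $\alpha$,

$$\|p'-te\|+R\|f\|\le3\varepsilon t/8. \tag{5.5}$$

The same bound holds for smaller steplengths. The products therefore stay positive along the segment, and the new point is positive.

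Admissibility implies $\chi\gamma<1$ and $\sigma_+<\rho$. Hence (5.5) and (2.3) give

$$\gamma\mu'\le p'_i\le\mu'/\gamma,\qquad\|f\|\le\tau\mu',\qquad0.99\,t\le\mu'\le\rho\mu .$$

The inequalities that define $\mathcal N$ are convex in $(p,\xi)$, so the new point lies in $\mathcal N$. In addition,

$$\mu(\alpha)\le(1-\alpha(1-\rho))\mu. \tag{5.6}$$

i) Let $\mu\le\mu_*$ and define $\delta=(\|p-\mu e\|+R\|\xi\|)/\mu$. Then $\delta\le\Omega/\gamma$ on $\mathcal N$, and the damping stops at the latest when $\delta\le\varepsilon$. By (5.5), $\|p'-\mu'e\|+R\|f\|\le\varepsilon\mu'/2$. The triangle inequality then gives

$$\delta(\alpha)-\frac\varepsilon2\le\Big(1-\frac{\alpha\mu'}{\mu(\alpha)}\Big)\Big(\delta-\frac\varepsilon2\Big).$$

By Lemma 3.1, $\alpha\ge\varepsilon\gamma\sigma_{\min}/(4\Omega^2)$, so

$$\frac{\alpha\mu'}{\mu(\alpha)}\ge\frac{\varepsilon\gamma\sigma_{\min}^2}{8\Omega^2}.$$

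Thus a run of damped steps ends within the stated number of iterations. Its last iterate satisfies (5.2), and Theorem 5.1 excludes any later rejection.

ii) On a bounded sequence, the proof of Lemma 3.1 gives $\|\Delta v\,\Delta w\|\le C\mu$ for some constant $C$. The damped steplengths are then bounded away from zero. By (5.6), $\mu_k\to0$, and i) applies.

With SRE we have $\xi^k=\vartheta_k\xi^0$ for some $\vartheta_k\in[0,1]$. The point $u'=\vartheta_ku^0+(1-\vartheta_k)u^\circ$ satisfies $\xi(u')=\xi^k$, and its components are bounded above and away from zero. Hence (2.1) bounds $u^k$. □

## 6. Sharpness of the conditions

In this section $\sigma_k\equiv\sigma$. Exact steps satisfy both stopping criteria for every $\eta$, so it suffices to prove necessity for them. No centering hypothesis is made.

**THEOREM 6.1.** *Let Assumption 2.1 hold. Let $\{u^k\}\subset\mathcal N$ be an infinite sequence generated by exact unit steps with constant $\sigma\in(0,1)$, all of which are accepted. Then*

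$$\gamma\le b_\sigma,\qquad\gamma a_\sigma\le1,\qquad\lambda_\sigma\le\liminf_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}\le\rho .$$

*Proof.* We have $\mu_k\to0$, and $\xi^k=0$ for $k\ge1$. Let $b_k$ be the mean of the products over $E$. By (3.5),

$$e^Tp_E^+=|E|\,t-\beta^Tp_E+\beta^T(te-p_E\beta).$$

The vectors $p_E$ and $te-p_E\beta$ are $O(\mu)$, and by (3.7) they lie in the kernel of $P$. Hence (3.6) gives

$$b_{k+1}=\sigma\mu_k+O(\mu_k^{3/2}). \tag{6.1}$$

This proves the theorem for $\phi=0$.

Let $\phi>0$, and let $a_k$ be the mean of the products over $T$. Apply Proposition 3.2 with $\theta=t/a_k\le1/\gamma$. Since

$$\frac{(p_i+t)^2-(t-\theta p_i)^2}{p_i}=(1+\theta)\big(2t+(1-\theta)p_i\big),$$

averaging over $T$ gives

$$a_{k+1}\ge\frac{(a_k+\sigma\mu_k)^2}{4a_k}-O(\mu_k^{3/2}). \tag{6.2}$$

Put $\kappa_k=a_k/b_k\in[\gamma^2,\gamma^{-2}]$, so that $\mu_k=b_k\ell(\kappa_k)$. By (6.1) and (6.2),

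$$\kappa_{k+1}\ge\Psi_\sigma(\kappa_k)-O(\sqrt{\mu_k}).$$

Let $\kappa_\infty=\liminf\kappa_k$. Since $\Psi_\sigma\ge1$, we have $\kappa_\infty\ge1$. Continuity and Lemma 4.2 ii) give $\kappa_\infty\ge\Psi_\sigma(\kappa_\infty)$, and Lemma 4.2 iii) then gives $\kappa_\infty\ge\kappa_\sigma$. The claims follow by passing to the limit in

$$\gamma\le\frac{b_k}{\mu_k}=\frac1{\ell(\kappa_k)},\qquad\frac1\gamma\ge\frac{a_k}{\mu_k}=\frac{\kappa_k}{\ell(\kappa_k)},\qquad\frac{\mu_{k+1}}{\mu_k}=\sigma\ell(\kappa_{k+1})+O(\sqrt{\mu_k}),$$

and using Lemma 4.2 i). □

Since $\phi$ is seldom known in advance, we identify the parameters that work for all problems.

**COROLLARY 6.2.** *Let $\sigma\in(0,1)$ be constant.*

i) *Suppose that $\gamma\sigma<2\sqrt\sigma-1$ and $(1+\sigma)^2<4\rho$. Then there is $\varepsilon>0$, depending only on $\sigma,\gamma,\rho$, such that Theorems 5.1 and 5.2 apply to every problem satisfying Assumption 2.1, provided that $\hat\eta\le\varepsilon\sigma/4$.*

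ii) *Suppose that $\gamma\sigma>2\sqrt\sigma-1$, which is true for every $\gamma$ when $\sigma\le1/4$. Then there is a strictly convex problem satisfying Assumption 2.1 that admits no infinite sequence of accepted exact unit steps.*

*Proof.* i) For small $\varepsilon$ we have $\sigma_->1/4$. The function $\lambda/(2\sqrt\lambda-1)$ decreases on $(1/4,1]$, so Lemma 4.2 i) gives

$$\max\{a_{\sigma_-},1/b_{\sigma_-}\}\le\kappa_{\sigma_-}\le\frac{\sigma_-}{2\sqrt{\sigma_-}-1},\qquad b_{\sigma_-}\ge\frac{4\sigma_-}{(1+\sigma_-)^2}.$$

The last left-hand side in (5.1) has derivative at most one with respect to $\sigma_2$. At $(\sigma_-,\sigma_+)$ it is therefore at most $(1+\sigma_-)^2/4+8\varepsilon\sigma$. These bounds also hold for $\phi=0$ and do not involve $\phi$. For small $\varepsilon$ they imply the admissibility required in Assumption 5.1.

ii) Take $H=I_n$, $c=(0,1,\dots,1)$, $m=1$, $J=e^T$ and $d=-1$. The choice $x=e$, $y=1/2$ is strictly feasible. The only solution is $x=0$, $y=0$, $s=c$, $z=1$, so $\phi=1/(n+1)$.

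If an infinite accepted sequence exists, Theorem 6.1 gives $a_\sigma\le1/\gamma$, that is, $2\sqrt{\lambda_\sigma}\ge1+\gamma\sigma$. Then (1.1) implies

$$1\le\frac\phi\gamma+\frac{4\sigma}{(1+\gamma\sigma)^2}.$$

By hypothesis the last term is smaller than one, so this is false for large $n$. □

For example, part i) applies to $\sigma=0.3$, $\gamma\le0.3$ and $\rho=0.5$.

**Remark 3.** For small $\sigma$, a few indices without strict complementarity do more harm than many. Indeed, (1.1) and $b_\sigma<4\sigma$ give $(1-4\sigma)/\phi<a_\sigma<1/\phi$. The experiments in [11, Section 5.1] use $\gamma=10^{-3}$ and, in the late stage, $\sigma=10^{-2}$. With $\rho\ge0.26$, these values are admissible for $\phi=0$ and for $\phi\ge10^{-3}$. For $0<\phi\le9.6\cdot10^{-4}$, Theorem 6.1 shows that exact unit steps cannot persist.

## 7. Conclusions

On strictly feasible convex quadratic programs, neither uniqueness nor strict complementarity is needed for an inexact IP method to settle into unit steps. Under explicit conditions on the parameters, which are sharp for constant $\sigma$, one well-centered late iterate suffices, and a damping rule produces such an iterate when necessary. The forcing term can remain fixed, because the centering term corrects the errors along the optimal face and on $T$ as fast as the inexact solves introduce them. We leave open whether the damping rule can be replaced by the longest step within the neighborhood.

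## REFERENCES

[1] P. Armand, J. Benoist, and J.-P. Dussault. Local path-following property of inexact interior methods in nonlinear programming. *Computational Optimization and Applications*, 52:209–238, 2012.

[2] S. Bellavia. Inexact interior-point method. *Journal of Optimization Theory and Applications*, 96:109–121, 1998.

[3] J.F. Bonnans and C.C. Gonzaga. Convergence of interior point algorithms for the monotone linear complementarity problem. *Mathematics of Operations Research*, 21:1–25, 1996.

[4] J.F. Bonnans and F.A. Potra. On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems. *Mathematics of Operations Research*, 22:378–407, 1997.

[5] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem*. Academic Press, Boston, 1992.

[6] J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming. *SIAM Journal on Optimization*, 23:1510–1527, 2013.

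[7] C.C. Gonzaga. The largest step path following algorithm for monotone linear complementarity problems. *Mathematical Programming*, 76:309–332, 1997.

[8] C.C. Gonzaga and R.A. Tapia. On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set. *SIAM Journal on Optimization*, 7:47–65, 1997.

[9] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Mathematics of Operations Research*, 21:382–400, 1996.

[10] R.D.C. Monteiro and S.J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications*, 3:131–155, 1994.

[11] B. Morini and V. Simoncini. Stability and accuracy of inexact interior point methods for convex quadratic programming. *Journal of Optimization Theory and Applications*, 175:450–477, 2017. Numbering refers to the preprint of May 4, 2017.

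[12] C. Roos and J.-Ph. Vial. A polynomial method of approximate centers for linear programming. *Mathematical Programming*, 54:295–305, 1992.

[13] J. Stoer and M. Wechs. On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numerische Mathematik*, 81:631–645, 1999.

[14] J.F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. *Mathematics of Operations Research*, 24:72–94, 1999.

[15] S.J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, 1997.

[16] S.J. Wright. Effects of finite-precision arithmetic on interior-point methods for nonlinear programming. *SIAM Journal on Optimization*, 12:36–78, 2001.

[17] Y. Ye and K. Anstreicher. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Mathematical Programming*, 62:537–551, 1993.
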